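# Sharp discretization rates and spectral conditions for gradient Langevin dynamics in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muzellec, Sato, Massias and Suzuki bounded the discretization error of gradient Langevin dynamics (GLD) in a reproducing kernel Hilbert space by $\eta^{1/2-\kappa}$, for step size $\eta$ and kernel eigenvalues $\mu_k\asymp k^{-2}$. We determine how far this rate and this spectral assumption can be improved at a fixed temperature. We work in their non-convex class: the gradient of the loss is bounded and its Hessian is smoothing of order $\alpha$. For every trace-class kernel, the worst-case stationary bias of smooth functions of the loss has exact order $\sum_k\mu_k^\alpha\min(\eta,\mu_k)$. For $\mu_k\asymp k^{-2}$ and $\alpha<1/2$ this is $\eta^{1/2+\alpha}$. For the same spectrum and $\alpha\ge1/4$, no post-processing of $\exp(\eta^{-1/2})$ GLD steps of size at least $\eta$, started at the origin, estimates the Gibbs mean to a better order than $\eta^{1/2+\alpha}$. Finally, among square-summable spectra, their optimization guarantee survives the limit $\eta\to0$ if and only if $\sum_k\mu_k^{1+\alpha}<\infty$.

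## Introduction

Gradient Langevin dynamics (GLD) adds Gaussian noise to gradient descent. Its stochastic gradient version (SGLD) is due to Welling and Teh (2011). Raginsky et al. (2017) and Xu et al. (2018) proved that both approach the global minimum of a dissipative non-convex function, with constants that deteriorate with the dimension.

Muzellec, Sato, Massias and Suzuki (2020), henceforth MSMS, removed the dimension by regularizing with the norm of a reproducing kernel Hilbert space (RKHS). They view the algorithm as the semi-implicit Euler scheme of a stochastic partial differential equation (SPDE), and build on Bréhier (2014) and Bréhier and Kopec (2017). This route leaves two marks on their theorem. The discretization error is $\eta^{1/2-\kappa}$, an order they describe as optimal. The eigenvalues must decay like $k^{-2}$, a restriction they leave to future work.

The order $1/2$ is indeed optimal over all test functions with two bounded derivatives. However, their optimization theorem only tests a function of the loss. In the non-convex case they also assume that the Hessian of the loss is smoothing of some order $\alpha>1/4$. They introduce this assumption in order to prove ergodicity. We show that it determines both the true rate and the admissible kernels. All our results are for bounded gradients and a fixed temperature.

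- For every trace-class kernel, we give matching upper and lower bounds on the stationary bias of smooth functions of the loss. In the setting of MSMS the order is $\min(1,\frac12+\alpha)$, with a logarithm at $\alpha=\frac12$.
- In that setting, we prove that $\eta^{1/2+\alpha}$ is an information barrier for the Gibbs mean. Extrapolation, reweighting and adaptive schedules cannot cross it using at most $\exp(\eta^{-1/2})$ steps of size at least $\eta$, at the target temperature or below.
- For optimization with $\eta\to0$, we show that the spectral assumption can be weakened to $\sum_k\mu_k^{1+\alpha}<\infty$ and no further. This includes kernels whose Gaussian prior does not live on the Hilbert space.

The upper bounds also hold for SGLD with any mini-batch size, with no term that grows with time.

## 1 Notation and Framework

### 1.1 Notation and background on RKHS

Let $\mathcal H$ be a Hilbert space with orthonormal basis $(f_k)_{k\ge0}$. Write $x_k=\langle x,f_k\rangle$, and $\partial_k$ for the derivative along $f_k$. The kernel has eigenfunctions $f_k$ and eigenvalues $1=\mu_0\ge\mu_1\ge\dots>0$. The normalization $\mu_0=1$ only rescales the regularization parameter. Set
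$$\|x\|_{\mathcal H_K}^2=\sum_k x_k^2/\mu_k,\qquad \|x\|_\alpha^2=\sum_k\mu_k^{2\alpha}x_k^2 .$$
We always assume $\sum_k\mu_k^2<\infty$, which is needed for the iterates below to lie in $\mathcal H$. The kernel is *trace-class* if $\sum_k\mu_k<\infty$.

Let $P_N$ project onto $\mathcal H_N=\operatorname{span}(f_0,\dots,f_N)$. For $N=\infty$ we set $P_N=I$ and $\mu_{N+1}=0$. We write $\gamma(f)=\int f\,d\gamma$, and $W_1$ for the Wasserstein distance.

### 1.2 Algorithm: gradient Langevin dynamics

The objective is $\mathcal L(x)=L(x)+\frac\lambda2\|x\|^2_{\mathcal H_K}$. Put $a_k=\lambda/\mu_k$, $Af_k=a_kf_k$ and $S_\eta=(I+\eta A)^{-1}$. For an inverse temperature $\beta>0$ and a Galerkin level $N\le\infty$, the algorithm of MSMS is
$$X_{n+1}=S_\eta P_N\Big(X_n-\eta g_n(X_n)+\sqrt{2\eta/\beta}\,\varepsilon_n\Big),\qquad X_0=P_Nx^0,\tag{1}$$
where the $\varepsilon_n$ are independent cylindrical standard Gaussians. GLD is the case $g_n=\nabla L$.

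For a Gaussian measure $\gamma$, let $\gamma^L$ be the probability measure proportional to $e^{-\beta L}\gamma$. For a trace-class kernel, the Gibbs measure is $\pi=\nu^L$ with $\nu=\mathcal N(0,(\beta A)^{-1})$.

When $g_n=0$, the invariant law of (1) is the centered Gaussian $\nu_{\eta,N}$ with variances
$$c_k=\frac{\mathbf 1_{k\le N}}{\beta(a_k+\eta a_k^2/2)} .$$
We set $\pi_{\eta,N}=\nu_{\eta,N}^L$. The variance missing from mode $k$ is $(\beta a_k)^{-1}-c_k=\delta_k/\beta$, where
$$\delta_k=\frac{\eta}{2+\eta a_k}\quad(k\le N),\qquad \delta_k=\frac1{a_k}\quad(k>N).$$

### 1.3 Assumptions

Fix $\alpha\in(0,1)$ and $B,M>0$. Let $\mathcal F_\alpha$ be the set of $C^2$ functions $F$ on $\mathcal H$ such that
$$\|\nabla F(x)\|\le B,\qquad |D^2F(x)(h,h')|\le M\|h\|\,\|h'\|_\alpha\qquad(x,h,h'\in\mathcal H).$$

**Assumption 1.** $L\in\mathcal F_\alpha$.

In particular, $\nabla L$ is $M$-Lipschitz.

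**Assumption 2.** The $g_n$ are i.i.d. continuous random vector fields, independent of the noise, with $\|g_n(x)\|\le B$ and $\mathbb Eg_n(x)=\nabla L(x)$.

This covers GLD. It also covers SGLD with any mini-batch size when the individual gradients are bounded by $B$. Our upper bounds need nothing more of the loss. Our examples satisfy more.

**Definition 3.** A loss $L\in\mathcal F_\alpha$ is *admissible* if it attains its infimum and is $C^3$ with $\|D^3L\|\le M$.

For $\alpha>1/4$, an admissible loss satisfies every assumption that MSMS place on $L$ in the bounded-gradient case, namely their Assumptions 3, 4, 5 and 6(ii). Their other case, strict dissipativity, makes $\mathcal L$ strongly convex and is not treated here.

### 1.4 Motivation of the test functions

An *observable* is a function $\phi=h\circ F$ with $F\in\mathcal F_\alpha$, $h\in C^2(\mathbb R)$ and $|h'|,|h''|\le1$. Examples are the loss itself and, up to scaling, smooth functions of a prediction $\langle x,\psi\rangle$. Another is the test function through which MSMS prove their theorems,
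$$\phi_L=\sigma(L-\min L),\qquad \sigma(u)=(1+e^{-u})^{-1}-\tfrac12 .$$

## 2 Main Results

The rate is governed by
$$\Delta(\eta,N)=\sum_k\mu_k^\alpha\delta_k .$$
We use the constants
$$\Theta=\frac{\beta B^2}{\lambda},\quad \eta_0=\min\Big(\frac1\lambda,\frac1{64\beta B^2}\Big),\quad \Lambda=\frac\lambda8e^{-16\Theta},\quad K_\beta=C_0\Big(1+\frac M\lambda\Big)e^{34\Theta},$$
where $C_0\ge1$ is absolute, and the transient term
$$\tau_n=2e^{16\Theta-\Lambda\eta(n-1)}\Big(\|x^0\|+3B/\lambda+\big(\textstyle\sum_kc_k\big)^{1/2}\Big).$$
For $\eta\le\eta_0$, the chain (1) has a unique invariant law $\hat\pi_{\eta,N}$ (Proposition 9). In the theorems, $c,C>0$ may depend on $\alpha,\beta,\lambda,B,M$ and the spectrum, and on nothing else.

**Theorem 4 (Exact order of the bias).** Let the kernel be trace-class.

(i) Under Assumptions 1 and 2, for every observable $\phi$, all $\eta\le\eta_0$, $N\le\infty$ and $n\ge1$,
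$$|\mathbb E\phi(X_n)-\pi(\phi)|\le C\big(\Delta(\eta,N)+\mu_{N+1}\big)+B\tau_n .$$

(ii) There is a single admissible loss $L$ for which GLD satisfies, for all $\eta\le\eta_0$ and $N\le\infty$,
$$\pi(\phi_L)-\hat\pi_{\eta,N}(\phi_L)\ge c\,\Delta(\eta,N).$$

For $N=\infty$, the worst-case stationary bias is therefore of order $\sum_k\mu_k^\alpha\min(\eta,\mu_k)$. If $\mu_k\asymp k^{-p}$ with $p>1$, then as $\eta\to0$,
$$\Delta(\eta,\infty)\asymp\begin{cases}\eta^{1+\alpha-1/p}&p\alpha<1,\\ \eta\log(1/\eta)&p\alpha=1,\\ \eta&p\alpha>1.\end{cases}$$
In the setting of MSMS, where $p=2$ and $\alpha>1/4$, the order always exceeds $3/4$.

One might hope to cancel this bias by combining several runs. The next result limits every such attempt.

**Definition 5.** Let $m\ge1$ be an integer. An *$m$-limited method* is a randomized procedure with the following access to $L$.

- It knows $L$ and its derivatives at every point of $\mathcal K_m=\mathcal H_m+\{x:\|x\|^2_{\mathcal H_K}\le m\}$.
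- It may take up to $e^m$ GLD steps, each with fresh noise. Each step starts from a point of $\mathcal K_m$ or from an earlier iterate. The starting point, a step size $\eta'\ge m^{-2}$, an inverse temperature $\beta'\ge\beta$ and a Galerkin level are chosen adaptively.
- It sees each iterate, together with $L$ and its derivatives there.

**Theorem 6 (Information barrier).** Let $\mu_k\asymp k^{-2}$ and $\alpha\in[1/4,1)$. For every $m$-limited method there is an admissible loss on which its output $\hat x_0$ satisfies
$$\mathbb P\big(|\hat x_0-\pi(x_0)|\ge c\,m^{-1-2\alpha}\big)\ge\tfrac13 .$$
Conversely, one $m$-limited method has error at most $Cm^{-1-2\alpha}$ on all of $\mathcal F_\alpha$.

With $\eta=m^{-2}$, the barrier is $\eta^{1/2+\alpha}$. For $\alpha<1/2$, the bias of plain GLD already has this order. We also obtain the exact dependence on the number of iterations.

**Corollary 7.** Let $\mu_k\asymp k^{-2}$ and $\alpha\in[1/4,1/2)$. For GLD with $N=\infty$, as $n\to\infty$,
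$$\inf_{\eta>0}\ \sup_{L\text{ admissible},\ \|x^0\|\le1}\big|\mathbb E\langle X_n,f_0\rangle-\pi(x_0)\big|\asymp\Big(\frac{\log n}{n}\Big)^{1/2+\alpha}.$$

We turn to optimization, where the kernel need not be trace-class.

**Theorem 8 (Spectral threshold).**

(i) Suppose $\sum_k\mu_k^{1+\alpha}<\infty$. Under Assumptions 1 and 2, for all $\eta\le\eta_0$, $N\le\infty$ and $n\ge1$,
$$\mathbb EL(X_n)\le\min\mathcal L+\frac1{2\beta}\sum_k\log\Big(1+\frac{M\mu_k^{1+\alpha}}{\lambda}\Big)+\frac{B^2\mu_{N+1}}{2\lambda}+2K_\beta B^2\eta+B\tau_n .$$

(ii) Suppose $\sum_k\mu_k^{1+\alpha}=\infty$. There is an admissible convex loss with $\min L=\min\mathcal L=0$ such that, for every $\beta>0$ and $t>0$, GLD satisfies
$$\hat\pi_{\eta,N}(L<t)\to0\qquad\text{as }\eta\to0\text{ and }N\to\infty\ (N=\infty\text{ is allowed}).$$

Markov's inequality turns (i) into a bound of the form of Theorems 10 and 11 of MSMS. Their $\eta^{1/2-\kappa}$ becomes $\eta$, their $\mu_{N+1}^{1/2-\kappa}$ becomes $\mu_{N+1}$, and their mini-batch term disappears. For $\mu_k\asymp k^{-p}$ the threshold is $p>1/(1+\alpha)$, so their condition $\alpha>1/4$ allows every $p\ge4/5$.

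**Proof scheme.** MSMS compare $\hat\pi_{\eta,N}$ directly with $\pi$. We pass through $\pi_{\eta,N}$:
$$\mathbb E\phi(X_n)-\pi(\phi)=\big[\mathbb E\phi(X_n)-\hat\pi_{\eta,N}(\phi)\big]+\big[\hat\pi_{\eta,N}(\phi)-\pi_{\eta,N}(\phi)\big]+\big[\pi_{\eta,N}(\phi)-\pi(\phi)\big].$$
This intermediate measure comes from Bréhier (2022, Theorem 4.11). For nonlinearities with a small Lipschitz constant, he bounds the second term at any order below $1/2$ in total variation. That is too coarse here, because the third term is smaller than $\eta^{1/2}$. Our main estimate shows that the second term is $O(\eta)$ for Lipschitz test functions, uniformly over spectra. The third term involves no dynamics and can be bounded from both sides.

## 3 Bounding the First Term: Contraction of the Discrete Chain

**Proposition 9.** Under Assumption 2 and for $\eta\le\eta_0$, the chain (1) has a unique invariant law, and $W_1(\operatorname{Law}(X_n),\hat\pi_{\eta,N})\le\tau_n$ for $n\ge1$.

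The proof is in Appendix B. It uses reflection coupling with a concave distance, following Eberle (2016) and Eberle and Majka (2019). No bound on the Hessian is needed.

## 4 Second Term: First-Order Convergence to the Modified Gibbs Measure

**Proposition 10.** Suppose Assumption 2 holds and $\nabla L$ is $M$-Lipschitz. For all $\eta\le\eta_0$ and $N\le\infty$,
$$W_1(\hat\pi_{\eta,N},\pi_{\eta,N})\le K_\beta B\eta .$$

The proof is in Appendix C. We solve the Poisson equation of the discrete chain and expand in the Hermite basis of $\nu_{\eta,N}$. Because the drift is a gradient, the leading terms cancel up to a diagonal multiplier, and no trace of an operator appears.

The same proof covers the modified Euler scheme of Bréhier (2022), whose noise restores the missing variance.

**Corollary 11.** In Proposition 10, let the kernel be trace-class and $N=\infty$. Replace $\varepsilon_n$ in (1) by $(I+\eta A/2)^{1/2}\varepsilon_n$. The invariant law is then within $K_\beta B\eta$ of $\pi$ in $W_1$.

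These steps are not GLD steps, so Theorem 6 does not apply to them.

## 5 Third Term: The Missing Variance

Let the kernel be trace-class. For $t\in[0,1]$, let $\gamma_t$ be the centered Gaussian with variances $c_k+t\delta_k/\beta$. Then $\gamma_0^L=\pi_{\eta,N}$ and $\gamma_1^L=\pi$. We allow $\eta=0$.

**Proposition 12.** If $L,\phi$ are $C^2$ with bounded first and second derivatives, then
$$\frac{d}{dt}\gamma_t^L(\phi)=\frac1{2\beta}\sum_k\delta_k\Big\{\gamma_t^L\big(\partial_k^2\phi-2\beta\,\partial_k\phi\,\partial_kL\big)+\operatorname{Cov}_{\gamma_t^L}\big(\phi,\ \beta^2(\partial_kL)^2-\beta\,\partial_k^2L\big)\Big\}.\tag{2}$$
Put $b=B/\lambda+(\beta\lambda)^{-1/2}$. Under Assumption 1, every observable satisfies
$$|\pi_{\eta,N}(\phi)-\pi(\phi)|\le\Big(\frac1{2\beta}+Bb\Big)M\Delta(\eta,N)+\Big(\frac1{2\beta}+1+\beta Bb\Big)B^2\sup_k\delta_k .$$

The proof is in Appendix D. The coefficient of $\Delta$ stays bounded as $\beta\to\infty$. In the stationary bias, the exponential factor $K_\beta$ multiplies only $\eta$.

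For empirical risks $n_{\rm tr}^{-1}\sum_i\ell_i(\langle x,\psi_i\rangle)$ with $\ell_i',\ell_i''$ and $\|\psi_i\|$ bounded, the sum $\sum_k|\partial_k^2L|$ is bounded. Then (2) gives $O(\eta+\mu_{N+1})$ for smooth functions of the loss. The slower rates come from losses outside this subclass.

## 6 The Hard Instances

The first construction saturates the Hessian bound in every mode. It serves for Theorems 4(ii) and 8(ii). For $j\ge0$, let $\Pi_j$ project onto the modes with $2^{-j-1}<\mu_k\le2^{-j}$, and define
$$U(x)=\sum_{j\ge0}\Big(\sqrt{1+2^{-j\alpha}\|\Pi_jx\|^2}-1\Big).$$

**Proposition 13.** $U$ is convex, $U\ge U(0)=0$, and $\epsilon U$ is admissible for all small $\epsilon>0$. Moreover,
$$(\partial_kU)^2\le2\mu_k^\alpha,\qquad \mu_k^\alpha(1+U)^{-3}\le\partial_k^2U\le2\mu_k^\alpha .\tag{3}$$

The second construction hides a force on $x_0$ in a region that carries much of the Gibbs measure but that GLD does not visit. Let $d=rm$, where $r$ is a large fixed integer, and put
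$$J=\{d+1,\dots,2d\},\qquad |x|_J^2=\frac\beta d\sum_{k\in J}a_kx_k^2 .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$L_\pm(x)=\mp\epsilon\,d^{-1-2\alpha}\,\frac{x_0}{1+x_0^2}\,\chi(|x|_J^2).$$

**Proposition 14.** Let $\mu_k\asymp k^{-2}$ and $\alpha\in[1/4,1)$. There are $r,\epsilon,c>0$ such that, for every $m\ge1$:

(a) $L_+$ and $L_-$ are admissible;

(b) $\pm\nu^{L_\pm}(x_0)\ge c\,m^{-1-2\alpha}$;

(c) any $m$-limited method, run with the same randomness on $L_+$ and $L_-$, gives the same output with probability at least $1-e^{-7m}$.

Both propositions are proved in Appendix E. The main results are deduced in Appendix F.

## 7 Other Related Work

Bréhier (2020) showed that the weak order of SPDE schemes falls when test functions are less regular. His work exploits the mismatch in spatial regularity that also underlies Proposition 14. Lower bounds by functions that vanish wherever an algorithm looks are classical. Creutzig et al. (2009) prove such bounds for Lipschitz quadrature restricted to finite-dimensional subspaces. In Theorem 6 the unknown function is the potential, it obeys the smoothing condition of MSMS, and the queries are infinite-dimensional.

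Bréhier and Vilmart (2016) and Bréhier et al. (2025) seek higher order by changing the integrator or by preconditioning. We keep the algorithm of MSMS unchanged.

In finite dimension, Durmus and Eberle (2024), Chen et al. (2024) and Chen, Pedrotti and Whalley (2026) study how the bias of the unadjusted Langevin algorithm depends on the dimension. Freund et al. (2022) give dimension-free rates for convex losses with Gaussian priors. The use of Poisson equations for stationary bias follows Mattingly et al. (2010). The Gaussian variational argument behind the log-determinant in Theorem 8 follows Seeger et al. (2008).

## Conclusion and Future Work

For bounded gradients and a fixed temperature, the smoothing order of the Hessian determines the worst-case bias of GLD on functions of the loss. It also determines the kernels for which small steps optimize. We have not determined the best dependence of $K_\beta$ on $\beta$. Also, Theorem 8(ii) concerns $\eta\to0$ at fixed $\beta$, which is the regime of MSMS. It does not exclude schedules that keep $\eta$ large relative to the temperature.

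## A Gaussian estimates

**Lemma 15.** Let $\gamma$ be a centered Gaussian measure on $\mathcal H$ with covariance at most $(\beta\lambda)^{-1}I$. Let $\|\nabla L\|\le B$ and $w=d\gamma^L/d\gamma$. Then $\|w\|_{L^2(\gamma)}\le e^\Theta$, and every $1$-Lipschitz $f$ satisfies
$$|\gamma^L(f)-\gamma(f)|\le\frac B\lambda,\qquad\gamma^L\big(|f-\gamma^L(f)|\big)\le2b,\qquad\operatorname{Var}_{\gamma^L}f\le\frac{4e^\Theta}{\beta\lambda}.$$

*Proof.* We use the Gaussian Poincaré, concentration and log-Sobolev inequalities (Ledoux, 2001):
$$\operatorname{Var}_\gamma f\le\frac1{\beta\lambda},\qquad\gamma\big(e^{t(f-\gamma(f))}\big)\le e^{t^2/(2\beta\lambda)},\qquad\operatorname{KL}(\gamma^L\|\gamma)\le\frac{\gamma^L(\|\nabla\log w\|^2)}{2\beta\lambda}\le\frac\Theta2 .$$
By Jensen's inequality, $w\le e^{-\beta(L-\gamma(L))}$, so $\gamma(w^2)\le e^{2\Theta}$.

The entropy inequality gives $t(\gamma^L(f)-\gamma(f))\le\Theta/2+t^2/(2\beta\lambda)$ for all real $t$. Optimizing in $t$ gives the first bound on $f$. Applying it to $|f-\gamma(f)|$ gives $\gamma^L(|f-\gamma(f)|)\le b$, and hence the second. The third follows from Cauchy–Schwarz and the sub-Gaussian bound $\gamma((f-\gamma(f))^4)\le16(\beta\lambda)^{-2}$. ∎

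We also need the heat equation. Let $\gamma_t$ have a fixed mean and diagonal covariance $(p_k+tq_k)$, with $p_k,q_k\ge0$ summable. If $G\in C^2$ and its first two derivatives grow at most exponentially, then
$$\frac d{dt}\gamma_t(G)=\frac12\sum_kq_k\,\gamma_t(\partial_k^2G).\tag{4}$$
Its integrated form passes from finite to infinite dimension by dominated convergence.

## B Proof of Proposition 9

In this appendix and the next we take $\beta=1$. This loses nothing. The substitution $y=\sqrt\beta x$, with loss $\beta L(y/\sqrt\beta)$, multiplies distances and $B$ by $\sqrt\beta$ and preserves $\eta,\lambda,M,\Theta$. We work on $\mathcal H_N$ and write $g$ for $P_Ng_n$.

Let $Y=S_\eta(x+\sqrt{2\eta}\,\varepsilon)$, and define
$$Qf(x)=\mathbb Ef(Y),\qquad Pf(x)=\mathbb E\,Qf(x-\eta g(x)),\qquad\tilde Pf(x)=\mathbb Ef(Y-\eta g(Y)).$$
Then $P$ is the kernel of (1), and $QP=\tilde PQ$.

**The coupling.** Couple two steps of $\tilde P$ from points $x,x'$ at distance $s>0$. Use the same $g$, and the same noise orthogonally to $x-x'$. Along $x-x'$, use Brownian motions over time $\eta$ that are mirror images until they meet and move together afterwards. Before $S_\eta$ is applied, the distance is $R=R_\eta$, where $R_t$ is $s+2\sqrt2\,W_t$ stopped at $0$. In particular $\mathbb ER=s$.

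Put $\zeta=2B$. Since $\|S_\eta\|\le1-\eta\lambda/2$, the final distance $s'$ satisfies
$$s'\le R+\eta(\zeta-\lambda R/2)\mathbf 1_{R>0}.$$

Let $h(t)=\mathbb E[e^{-\zeta R_t};R_t>0]$. The function $e^{-4\zeta^2t}h(t)$ is non-increasing, because it is the mean of a killed positive martingale. Also $4\zeta^2\eta\le1/4$. Itô's formula therefore gives
$$\mathbb E(1-e^{-\zeta R})=1-e^{-\zeta s}-4\zeta^2\int_0^\eta h(t)\,dt\le1-e^{-\zeta s}-3\zeta^2\eta\,h(\eta).$$
By concavity, $1-e^{-\zeta s'}\le1-e^{-\zeta R}+\eta\zeta^2e^{-\zeta R}\mathbf 1_{R>0}$.

Set $\omega=e^{-16\Theta}$ and $\rho(s)=1-e^{-\zeta s}+\omega\zeta s$. Combining the last three inequalities,
$$\mathbb E\rho(s')\le\rho(s)+\eta\,\mathbb E\Big[\big(-2\zeta^2e^{-\zeta R}+\omega\zeta(\zeta-\lambda R/2)\big)\mathbf 1_{R>0}\Big].$$
The expression in round brackets is at most $-\omega\zeta\lambda R/4$. This is immediate for $R\ge4\zeta/\lambda$, and otherwise follows from $e^{-\zeta R}\ge\omega$. Since $\omega\zeta s\le\rho(s)\le2\zeta s$, we obtain
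$$\mathbb E\rho(s')\le(1-\Lambda\eta)\rho(s).$$

**Consequences.** For every $1$-Lipschitz $\phi$,
$$\operatorname{Lip}(QP^n\phi)=\operatorname{Lip}(\tilde P^nQ\phi)\le2e^{16\Theta}(1-\Lambda\eta)^n .\tag{5}$$
The metric $\rho(\|x-x'\|)$ is equivalent to the norm. By Banach's fixed point theorem, $\tilde P$ has an invariant law $\tilde\pi$ with a finite first moment. Then $\hat\pi=\tilde\pi Q$ is invariant for $P$. By (5), for $n\ge1$,
$$|P^n\phi(x)-P^n\phi(x')|\le2e^{16\Theta-\Lambda\eta(n-1)}\big(\|x-x'\|+2\eta B\big).\tag{6}$$
Hence $P^n\phi\to\hat\pi(\phi)$ pointwise, which proves uniqueness.

Finally, let $Z_n$ solve (1) with $g_n=0$ and the same start and noise. Then
$$\|X_n-Z_n\|\le\eta B\sum_{j\ge1}(1+\eta\lambda)^{-j}=B/\lambda .\tag{7}$$
Thus $\hat\pi(\|x\|)\le B/\lambda+(\sum_kc_k)^{1/2}$. Integrating (6) in $x'$ against $\hat\pi$ finishes the proof. ∎

## C Proof of Proposition 10 and Corollary 11

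First let $N<\infty$. Write $\gamma=\nu_{\eta,N}$ and $w=d\gamma^L/d\gamma$. Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to $L^2(\gamma)$, with the Hilbert–Schmidt norm for Hessians. In this appendix $C$ is absolute. Fix a $1$-Lipschitz $\phi$ and put $\bar\phi=\phi-\hat\pi(\phi)$. We must bound $(w,\bar\phi)$.

**Step 1: the Poisson equation.** By (6), the series $u=\eta\sum_{n\ge0}P^n\bar\phi$ converges and has at most linear growth. It solves $u-Pu=\eta\bar\phi$. The function $v=Qu$ is smooth, and by (5),
$$\|\nabla v\|_\infty\le V:=16e^{32\Theta}/\lambda .$$
Since $Pu(x)=\mathbb Ev(x-\eta g(x))$, we have
$$z:=\frac{u-Qu}\eta=\bar\phi+q,\qquad q(x)=\frac{\mathbb Ev(x-\eta g(x))-v(x)}\eta,\qquad|q|\le BV .$$
As $\gamma$ is invariant for $Q$, we have $\gamma(z)=0$. The Poincaré inequality for $\phi$ then gives
$$\|z\|_2\le\lambda^{-1/2}+BV .\tag{8}$$

**Step 2: Taylor expansion.** The function $Qf$ is the convolution of $f\circ S_\eta$ with $\mathcal N(0,2\eta I)$. By Gaussian integration by parts, its third derivative along a unit vector is at most $C\operatorname{Lip}(f)/\eta$, and also at most $C\|f\|_\infty\eta^{-3/2}$.

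Apply these bounds to $v=Q(v+\eta\bar\phi)+\eta Qq$. Since $\eta\le V$ and $B\sqrt\eta\le1$, the third directional derivatives of $v$ are at most $CV/\eta$. Taylor's formula and $\mathbb Eg=\nabla L$ give
$$q=-\langle\nabla L,\nabla v\rangle+\mathcal R,\qquad\|\mathcal R\|_2\le\tfrac12\eta B^2\|D^2v\|_2+C\eta B^3V .\tag{9}$$
Using $\nabla w=-w\nabla L$, we obtain
$$(w,\bar\phi)=(w,z)-(\nabla w,\nabla v)-(w,\mathcal R).\tag{10}$$

**Step 3: Hermite expansion.** Let $H_{\mathbf n}$ be the orthonormal Hermite basis of $L^2(\gamma)$, and write $f_{\mathbf n}=(f,H_{\mathbf n})$. Put $\theta_k=\log(1+\eta a_k)$ and $\xi_k=2\eta/c_k$. We shall use only the inequalities
$$2\theta_k\le\xi_k\le e^{2\theta_k}-1,\tag{11}$$
of which the second is an equality for (1). Set
$$t_{\mathbf n}=\sum_kn_k\theta_k,\qquad y_{\mathbf n}=\frac12\sum_kn_k\xi_k,\qquad s_{\mathbf n}=\frac12\Big[\Big(\sum_kn_k\xi_k\Big)^2-\sum_kn_k\xi_k^2\Big].$$
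Mehler's formula and the rule $\partial_kH_{\mathbf n}=\sqrt{n_k/c_k}\,H_{\mathbf n-\mathbf e_k}$ give
$$QH_{\mathbf n}=e^{-t_{\mathbf n}}H_{\mathbf n},\qquad\eta\|\nabla f\|_2^2=\sum_{\mathbf n} y_{\mathbf n}f_{\mathbf n}^2,\qquad2\eta^2\|D^2f\|_2^2=\sum_{\mathbf n} s_{\mathbf n}f_{\mathbf n}^2 .$$

We drop the index $\mathbf n$ from $t,y,s$. The numbers $1$, $2y$ and $s$ are the terms of degrees $0$, $1$ and $2$ in $\prod_k(1+\xi_k)^{n_k}$. By (11),
$$t\le y,\qquad1+2y+s\le e^{2t}.\tag{12}$$
Hence $s\le e^{2t}-1-2t\le2(e^t-1)^2$. For the last inequality, the difference of the two sides vanishes at $0$ and has derivative $2(e^t-1)^2$.

For $\mathbf n\ne0$ we have $v_{\mathbf n}=\eta z_{\mathbf n}/(e^t-1)$. Therefore
$$\|D^2v\|_2\le\|z\|_2,\tag{13}$$
and
$$(w,z)-(\nabla w,\nabla v)=\sum_{\mathbf n\ne0}G_{\mathbf n}w_{\mathbf n}z_{\mathbf n},\qquad G_{\mathbf n}=1-\frac{y}{e^t-1}.$$

We bound the multiplier on both sides. From $y\ge t$ and $t/(e^t-1)\ge1-t/2$ we get $G_{\mathbf n}\le\min(1,y/2)$. From $e^t\ge\sqrt{1+2y}$ we get $G_{\mathbf n}\ge-\frac12(\sqrt{1+2y}-1)$. Thus
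$$|G_{\mathbf n}|\le\min(y,\sqrt y).\tag{14}$$

**Step 4: conclusion in finite dimension.** Split $z=z'+\mathcal R$, where $z'=\bar\phi-\langle\nabla L,\nabla v\rangle$. By (13),
$$\|\nabla z'\|_2\le1+MV+B\|z\|_2 .$$
In (10), use the first bound of (14) on $z'$ and the second on $\mathcal R$. Cauchy–Schwarz gives
$$|(w,\bar\phi)|\le\eta\|\nabla w\|_2\|\nabla z'\|_2+\big(\sqrt\eta\,\|\nabla w\|_2+\|w\|_2\big)\|\mathcal R\|_2 .$$
By Lemma 15, $\|w\|_2\le e^\Theta$ and $\|\nabla w\|_2\le Be^\Theta$. With (8), (9) and (13),
$$|(w,\bar\phi)|\le C\eta Be^\Theta\big(1+MV+\sqrt\Theta+B^2V\big)\le K_\beta B\eta .$$

**Step 5: infinite dimension.** Let $\phi$ be bounded and Lipschitz, and use the same randomness for all $N$. For fixed $n$, the iterate at level $N$ converges almost surely to the iterate at level $\infty$, by continuity of the $g_j$. The bound of Proposition 9 is uniform in $N$. Hence $\hat\pi_{\eta,N}(\phi)\to\hat\pi_{\eta,\infty}(\phi)$.

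By dominated convergence, also $\pi_{\eta,N}(\phi)\to\pi_{\eta,\infty}(\phi)$. Truncation extends the resulting bound to all Lipschitz $\phi$. ∎

**Proof of Corollary 11.** The modified noise is the old noise plus an independent Gaussian. Take this extra term equal in the coupling of Appendix B, and condition on it in Step 2. The invariant variances are now $c_k=1/a_k$, so the reference Gaussian is $\nu$. Also $\xi_k=2(e^{\theta_k}-1)$ satisfies (11). The rest is unchanged. ∎

## D Proof of Proposition 12

Apply (4) to the numerator and denominator of $\gamma_t(\phi e^{-\beta L})/\gamma_t(e^{-\beta L})$. This gives (2).

Write $\delta_*=\sup_k\delta_k$ and $\Delta=\Delta(\eta,N)$. Every $F\in\mathcal F_\alpha$ satisfies
$$\sum_k\delta_k|\partial_k^2F|\le M\Delta,\qquad\sum_k\delta_k(\partial_kF)^2\le B^2\delta_* .$$
An observable is $B$-Lipschitz and satisfies $\sum_k\delta_k|\partial_k^2\phi|\le M\Delta+B^2\delta_*$. By Lemma 15,
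$$|\operatorname{Cov}_{\gamma_t^L}(\phi,G)|\le2b\operatorname{Lip}(\phi)\|G\|_\infty .\tag{15}$$
The right side of (2) is therefore at most
$$\frac1{2\beta}\Big[M\Delta+B^2\delta_*+2\beta B^2\delta_*+2Bb\big(\beta^2B^2\delta_*+\beta M\Delta\big)\Big]$$
in absolute value. Integrate over $t\in[0,1]$. ∎

## E Proof of Propositions 13 and 14

**Proof of Proposition 13.** Let $\varphi(y)=\sqrt{1+\|y\|^2}-1$. In every dimension,
$$\|\nabla\varphi\|\le1,\qquad(1+\varphi)^{-3}I\preceq D^2\varphi\preceq I,\qquad\|D^3\varphi\|\le6 .$$
With $\omega_j=2^{-j\alpha/2}$, we have $U(x)=\sum_j\varphi(\omega_j\Pi_jx)$. Since $\sum_j\omega_j<\infty$, the series of the first three derivatives converge uniformly. So $U$ is convex and $C^3$, with bounded derivatives.

For $k$ in block $j$ we have $\mu_k^\alpha\le\omega_j^2\le2\mu_k^\alpha$, which gives (3). The Hessian is block diagonal, so
$$\|D^2U(x)h\|^2\le\sum_j\omega_j^4\|\Pi_jh\|^2\le4\|h\|_\alpha^2 .$$
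Thus $\epsilon U$ is admissible for small $\epsilon$. ∎

**Proof of Proposition 14.** Choose $c_\mu$ with $c_\mu^{-1}\le(k+1)^2\mu_k\le c_\mu$ for all $k$. Fix an integer $r\ge16\max(1,\beta\lambda)$ with $\lambda r^2/c_\mu\ge512$.

(a) The derivatives of $\chi$ vanish beyond $1/2$. Hence, for $i=1,2,3$,
$$|D^iL_\pm(x)(h_1,\dots,h_i)|\le C\epsilon\,d^{-1-2\alpha}\prod_{l=1}^i\big(|\langle h_l,f_0\rangle|+|h_l|_J\big).$$
On $J$ we have $\mu_k\asymp d^{-2}$. So each factor is at most $C\sqrt d\,\|h_l\|$, and also at most $Cd^{1/2+2\alpha}\|h_l\|_\alpha$. It follows that
$$\|\nabla L_\pm\|\le C\epsilon,\qquad|D^2L_\pm(h,h')|\le C\epsilon\|h\|\|h'\|_\alpha,\qquad\|D^3L_\pm\|\le C\epsilon\,d^{1/2-2\alpha}\le C\epsilon .$$
The last step uses $\alpha\ge1/4$. The infimum of $L_\pm$ is attained where $x_0=\pm1$ and $\chi=1$. So both losses are admissible for a small $\epsilon\le1/\beta$ that does not depend on $m$.

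(b) Under $\nu$, the variable $d|x|_J^2$ is chi-squared with $d\ge16$ degrees of freedom and is independent of $x_0$. By Chebyshev's inequality, $\Xi=\chi(|x|_J^2)$ has mean at least $1/2$.

Put $t=\beta\epsilon d^{-1-2\alpha}\le1$. Since $x_0$ is symmetric,
$$\pm\nu\big(x_0e^{-\beta L_\pm}\big)=\nu\Big(x_0\sinh\frac{t\,\Xi\,x_0}{1+x_0^2}\Big)\ge\frac t2\,\nu\Big(\frac{x_0^2}{1+x_0^2}\Big).$$
Also $\nu(e^{-\beta L_\pm})\le e$. This proves (b).

(c) Both losses vanish on the open set $\{|x|_J<1/2\}$. Every $x\in\mathcal K_m$ satisfies $|x|_J^2\le\beta\lambda/r\le1/16$.

Let $E$ be the event that each of the first $\lfloor e^m\rfloor$ noise vectors has squared norm at most $4d$ on the coordinates in $J$. A Chernoff bound gives
$$\mathbb P(E^c)\le e^m(4e^{-3})^{d/2}\le e^{m-d/2}\le e^{-7m}.$$

On $E$, consider a step from a point $x$ with $|x|_J\le1/4$. The gradient at $x$ is zero. For $k\in J$ we have $\eta'a_k\ge\lambda r^2/c_\mu\ge512$, and therefore
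$$\frac{1}{1+\eta'a_k}\le\frac12,\qquad\frac\beta{\beta'}\cdot\frac{2\eta'a_k}{(1+\eta'a_k)^2}\le\frac1{256}.$$
The new iterate thus satisfies $|x'|_J\le\frac18+\sqrt{4/256}=\frac14$, at any Galerkin level. By induction, the two runs make the same choices and see the same data on $E$. ∎

## F Proof of the main results

**Proof of Theorem 4.** For $\eta\le\eta_0$ we have $\eta\le3\delta_0\le3\Delta(\eta,N)$ and $\sup_k\delta_k\le\eta/2+\mu_{N+1}/\lambda$. Part (i) now follows from Propositions 9, 10 and 12.

For (ii), take $L=\epsilon U$ admissible with $\epsilon\le1$, and let $\phi=\sigma(L)$. The constants below do not depend on $\epsilon,t,\eta,N$. We have
$$\partial_k^2\phi=\sigma'(L)\,\partial_k^2L+\sigma''(L)(\partial_kL)^2,\qquad\operatorname{Lip}(\phi)\le C\epsilon .$$
By (3) and (15), the $k$-th expression in braces in (2) is at least
$$\epsilon\mu_k^\alpha\,\gamma_t^L\big(\sigma'(\epsilon U)(1+U)^{-3}\big)-C\epsilon^2\mu_k^\alpha .$$

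The function $U$ is Lipschitz and the kernel is trace-class, so Lemma 15 gives $\gamma_t^L(U)\le C$. By Markov's inequality, $U\le2C$ with probability at least $1/2$. The expectation in the last display is therefore at least some $c>0$. Integrating (2),
$$\pi(\phi)-\pi_{\eta,N}(\phi)\ge(c\epsilon-C\epsilon^2)\,\Delta(\eta,N).$$

Now apply Proposition 10 with the gradient bound $\epsilon\operatorname{Lip}(U)$ in place of $B$. This gives
$$|\hat\pi_{\eta,N}(\phi)-\pi_{\eta,N}(\phi)|\le C\epsilon^2\eta\le3C\epsilon^2\Delta(\eta,N).$$
A small fixed $\epsilon$ finishes the proof. ∎

**Proof of Theorem 6.** By Proposition 14, whenever the two runs give the same output, that output is at distance at least $cm^{-1-2\alpha}$ from one of the two Gibbs means. For one of the two losses, such an error therefore has probability at least $(1-e^{-7m})/2\ge1/3$.

For the converse, output $\pi_{0,m}(x_0)$, which depends only on the restriction of $L$ to $\mathcal H_m$. Use (2) with $\eta=0$, $N=m$ and $\phi=x_0$. Since $\delta_0=0$, only the covariance terms remain.

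By (15), the term containing $\partial_k^2L$ is at most $C\Delta(0,m)$. For the other term, Assumption 1 shows that $\sum_k\delta_k(\partial_kL)^2$ has Lipschitz constant at most
$$2MB\sup_k\mu_k^\alpha\delta_k\le2MB\,\Delta(0,m).$$
By the variance bound in Lemma 15, its covariance with $x_0$ is also at most $C\Delta(0,m)$. Finally,
$$\Delta(0,m)=\lambda^{-1}\sum_{k>m}\mu_k^{1+\alpha}\le Cm^{-1-2\alpha}.\qquad∎$$

**Proof of Corollary 7.** For the upper bound, apply Theorem 4(i) with $\eta=\log n/(\Lambda n)$.

For the lower bound, first suppose $\eta\le\log n/(2\lambda n)$. Take $L=0$ and $x^0=f_0$. The error is $(1+\eta\lambda)^{-n}\ge n^{-1/2}$, which suffices.

Otherwise, take $x^0=0$ and $m=\lceil(2\lambda n/\log n)^{1/2}\rceil$. For large $n$ we have $n\le e^m$, so the run is $m$-limited. By Proposition 14(c) and (7), the values of $\mathbb E\langle X_n,f_0\rangle$ under $L_+$ and $L_-$ differ by at most $2Be^{-7m}/\lambda$. The two Gibbs means differ by at least $2cm^{-1-2\alpha}$. For large $n$, one of the two errors is at least $cm^{-1-2\alpha}/2$. ∎

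**Proof of Theorem 8(i).** The sublevel sets of $\mathcal L$ are compact in $\mathcal H$, so $\mathcal L$ has a minimizer $\tilde x$. It satisfies $A\tilde x=-\nabla L(\tilde x)$, and hence $\|A\tilde x\|\le B$. Put $z=P_N\tilde x$ and $s=\|\tilde x-z\|$. For $N<\infty$,
$$\mathcal L(z)\le\mathcal L(\tilde x)+Bs-\frac{a_{N+1}s^2}2\le\min\mathcal L+\frac{B^2\mu_{N+1}}{2\lambda},$$
and the final bound is trivial for $N=\infty$.

Let $y_k=\beta M\mu_k^\alpha c_k\le M\mu_k^{1+\alpha}/\lambda$. Let $\rho$ be the Gaussian with mean $z$ and variances $c_k/(1+y_k)$. By (4),
$$\rho(L)\le L(z)+\frac1{2\beta}\sum_k\frac{y_k}{1+y_k}.$$
The relative entropy of the two Gaussians satisfies
$$\frac1\beta\operatorname{KL}(\rho\|\nu_{\eta,N})=\frac\lambda2\|z\|^2_{\mathcal H_K}+\frac\eta4\|Az\|^2+\frac1{2\beta}\sum_k\Big(\log(1+y_k)-\frac{y_k}{1+y_k}\Big).$$
The Gibbs variational principle now gives
$$\pi_{\eta,N}(L)\le\rho(L)+\frac1\beta\operatorname{KL}(\rho\|\nu_{\eta,N})\le\mathcal L(z)+\frac{\eta B^2}4+\frac1{2\beta}\sum_k\log(1+y_k).$$
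Conclude by applying Propositions 9 and 10 to the $B$-Lipschitz function $L$. ∎

**Proof of Theorem 8(ii).** Take $L=\epsilon U$ admissible. Start the chain at $0$ and let $n\to\infty$ in (7). The portmanteau theorem gives
$$\hat\pi_{\eta,N}(L<t)\le\nu_{\eta,N}(L\le t+B^2/\lambda).$$
Realize $\nu_{\eta,N}$ as the law of $Z=\sum_k\sqrt{c_k}\,\Gamma_kf_k$, with fixed independent standard Gaussians $\Gamma_k$. As $\eta\downarrow0$ and $N\uparrow\infty$, each $c_k$ increases to $\mu_k/(\beta\lambda)$. By monotone convergence,
$$U(Z)\uparrow\sum_j\big(\sqrt{1+Y_j}-1\big),\qquad Y_j=\frac{2^{-j\alpha}}{\beta\lambda}\sum_{k\text{ in block }j}\mu_k\Gamma_k^2 .$$

We have $\beta\lambda\sum_jY_j\ge\sum_k\mu_k^{1+\alpha}\Gamma_k^2$. The last series diverges almost surely, because
$$\mathbb E\exp\Big(-\sum_k\mu_k^{1+\alpha}\Gamma_k^2\Big)=\prod_k\big(1+2\mu_k^{1+\alpha}\big)^{-1/2}=0 .$$
Since $\sqrt{1+y}-1\ge\frac13\min(y,1)$, it follows that $U(Z)\to\infty$ almost surely. Hence $\nu_{\eta,N}(L\le t+B^2/\lambda)\to0$. ∎
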